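# Ensemble segmentation of irregularly spaced data without stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the number and locations of the change-points in a time-varying autoregressive conditional duration (ACD) model of any order, whose regimes may be stationary, integrated or explosive. The innovation law is unknown, and we impose neither a mixing condition nor a bound on the number of change-points. Changes of size $\kappa$ in the dynamics are recovered from a spacing of order $\kappa^{-2}\log T$ in every regime, which is the minimax order. The same method is consistent for the time-varying Hawkes process, critical regimes included. Changes in the intercept behave differently. For an ACD(1,1) model with Lyapunov exponent $-\gamma$ close to zero, we determine the smallest spacing at which they can be recovered. For changes of fixed size it is asymptotically $2\sigma^2\gamma^{-2}\log(T\gamma^2)$, with $\sigma^2$ explicit, and our method attains this constant.

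## 1 Introduction

Trades, quote updates and seismic shocks are recorded when they happen, so the waiting times between records are part of the data. In the ACD model of Engle and Russell (1998), the scale of the next duration is a linear function of earlier durations and scales. In the process of Hawkes (1971), each event temporarily raises the intensity of further events. The parameters of either model seldom stay fixed over a long record, and one would like to find the times at which they change.

For $N$ changes of size $\kappa$ in the mean of $T$ independent observations, the benchmarks are a spacing of order $\kappa^{-2}\log T$ and a maximal location error of order $\kappa^{-2}\log N$ (Cho and Kirch, 2022; Verzelen et al., 2023). For GARCH-type recursions, Bardet et al. (2012) and Ng et al. (2017) use the likelihood. Fryzlewicz and Subba Rao (2014) and Cho and Korkas (2022) apply binary segmentation to transformed data. These four works assume stationary regimes.

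Our starting point is Theorem 1 of Korkas (2022). It states that Ensemble Binary Segmentation (EBS) recovers ACD change-points that are $C\log T$ apart, with error $O(\log T)$. It assumes exponential innovations and persistence bounded away from one, and each change must move the mean of a chosen transformation by a fixed amount. Its probability bound rests on a difference that is positive only when $N=O(\log T)$. That paper leaves open both other innovation laws and the Hawkes process.

Less is known outside the stationary region. In an explosive GARCH(1,1) model the dynamic coefficients can be estimated but the intercept cannot (Jensen and Rahbek, 2004; Francq and Zakoïan, 2012). Richter et al. (2023) test for and date an integrated or mildly explosive epoch. Horváth et al. (2024) and Horváth and Wang (2025) test for a GARCH(1,1) change without assuming stationarity. For self-exciting processes, Wang et al. (2020) treat a discrete-time model with bounded intensity and spacing proportional to $T$, and Sornette (2026) scans for one supercritical episode.

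We propose a new estimator and strengthen the EBS guarantee in three ways.

1. Theorem 1 removes stationarity, mixing, the exponential law and the restriction on $N$. It allows shrinking changes and covers the Hawkes process.
2. Theorem 2 reduces the error for changes of fixed size from $\log T$ to $\log N$. It applies in the setting of EBS and also to integrated and explosive ACD regimes.
3. Theorem 3 determines the critical spacing for intercept changes near the stationarity boundary. For ACD changes of fixed size, it exceeds the usual information bound by an unbounded factor.

We know of no earlier multiple change-point guarantee that is uniform across the stationarity boundary.

Our ensemble consists of forecasting rules, and the observations cast the votes. Pairwise comparison over a finite net follows Birgé (2006) and Baraud (2011). Signs are used for distribution-free change-point inference by Fryzlewicz (2024). Declaring a change when local confidence sets are incompatible follows Frick et al. (2014) and Shekhar and Ramdas (2023). The main new ingredient is Lemma 3, which shows that wrong dynamics are exposed at a rate that does not depend on the state of the process.

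Section 2 gives the models and Section 3 turns the data into confidence sets. Section 4 contains the algorithm and its properties, and Section 5 the critical spacing. Proofs are in the supplementary material at the end.

## 2 Time-varying ACD and Hawkes models

Throughout, $p\ge1$ and $K\ge3$ are known, $T\ge3$ is an integer, and intervals $(s,e]$ have integer endpoints. Positive constants $c,C$ depend only on $p,K$ unless stated otherwise, and may vary between occurrences. The deterministic parameter
$$\theta(t)=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_p)(t)$$
equals $\theta_i$ on $(\eta_i,\eta_{i+1}]$, where $0=\eta_0<\dots<\eta_{N+1}=T$ are unknown integers.

The *tvACD model* is
$$x_t=\psi_t\varepsilon_t,\qquad \psi_t=\omega(t)+\sum_{j=1}^p\{\alpha_j(t)x_{t-j}+\beta_j(t)\psi_{t-j}\},\qquad 1\le t\le T.\tag{1}$$
Unequal orders are covered by zero coefficients. The first $p$ observed durations serve as starting values. They are labelled $x_t=\psi_t\varepsilon_t$, $-p<t\le0$, with unobserved $\psi_t>0$ and $\mathbb E\psi_t\le K$. For a filtration $(\mathcal F_t)$, $\psi_t$ is predictable and $\varepsilon_t>0$ is adapted. We assume the following.

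**(A1)** $\theta(t)\in\Theta=[1/K,K]\times[0,K]^{2p}$.

**(A2)** Given $\mathcal F_{t-1}$, the law of $\varepsilon_t$ has median one and dominates $K^{-1}$ times Lebesgue measure on $[1/2,2]$. Also $\mathbb E(\varepsilon_t^{1/K}+\varepsilon_t^{-1/K}\mid\mathcal F_{t-1})\le K$.

For identically distributed innovations, fixing the median only rescales $\psi$, $\omega$ and $\alpha$. Exponential, Weibull, gamma and Burr laws satisfy (A2) for large $K$. The conditional law may depend on the past and may have infinite mean.

The *tvHawkes process* $\mathcal N$ starts empty, is observed on $(0,T]$, and has event times $\tau_k$ and intensity
$$\lambda(t)=\omega(t)+\sum_{\tau_k<t}h_{\theta(t)}(t-\tau_k),\qquad h_\theta(u)=\sum_{j=1}^p\alpha_je^{-\beta_ju}.\tag{2}$$

**(A3)** $\theta(t)\in\Theta=[1/K,K]\times[0,K]^p\times[1/K,K]^p$.

The branching ratio $\rho=\sum_j\alpha_j/\beta_j$ may equal or exceed one. All results assume (A1)–(A2) for tvACD and (A3) for tvHawkes.

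Different parameters can describe the same dynamics, so we measure changes through identifiable quantities. For tvACD put
$$\mathsf A(y)=\sum_j\alpha_jy^j,\qquad \mathsf B(y)=1-\sum_j\beta_jy^j,\qquad \frac{\mathsf A(y)}{\mathsf B(y)}=\sum_{j\ge1}a_jy^j,\qquad a_0=\frac{\mathsf B(1)}{\omega},$$
and $\Psi_t=\max\{1,x_{t-j},\psi_{t-j}:0\le j<p\}$. For an interval $J$ inside one segment, define
$$\begin{aligned}
&\text{tvACD:}&&\kappa(\theta,\theta')=\max_{1\le j\le2p}|a_j-a_j'|,&&\chi(\theta,\theta')=|a_0-a_0'|,&&W(J)=\sum_{t\in J}\Psi_{t-1}^{-2};\\
&\text{tvHawkes:}&&\kappa(\theta,\theta')=\|h_\theta-h_{\theta'}\|_{L^2[0,1]},&&\chi(\theta,\theta')=|\omega-\omega'|,&&W(J)=(1-\rho)_+|J|.
\end{aligned}$$
Here $\kappa$ measures a change in the dynamics and $\chi$ a change in the intercept. Both are pseudometrics bounded by $C\|\theta-\theta'\|_\infty$. The quantity $W(J)\le|J|$ is an effective sample size for the intercept.

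In tvACD, $\kappa=0$ forces $\mathsf A/\mathsf B=\mathsf A'/\mathsf B'$, because $\mathsf A\mathsf B'-\mathsf A'\mathsf B$ has degree at most $2p$. In tvHawkes it forces equal kernels. We write
$$\kappa_i=\kappa(\theta_{i-1},\theta_i),\qquad\chi_i=\chi(\theta_{i-1},\theta_i),\qquad\delta_i=\min(\eta_i-\eta_{i-1},\eta_{i+1}-\eta_i).$$

## 3 Transformation of the data into votes

Fix $J=(s,e]$ and a level $z\ge1$. Put
$$Z_t=2\max_{0\le j\le p}\log\frac{x_{t-j}}{x_t}\quad\text{(tvACD)},\qquad Z_t=\sum_{\tau_k<t}e^{-(t-\tau_k)/(2K)}\quad\text{(tvHawkes)}.$$
Let $M=M(J,z)$ be the smallest power of two that is at least $\max\{|J|,\,5pKz,\,\sup_{t\in J}Z_t\}$. The ensemble $\mathcal E_M$ is as follows.

- For tvACD, let $\mathcal G_M=\{e^{k/M^3}:k\in\mathbb Z,\ |k|\le2M^4\}$. A member $g$ consists of a vector $\theta^g$ with entries in $\mathcal G_M\cap(0,2K]$ and $\omega^g\ge1/K$, together with $\mu_0,\dots,\mu_{p-1}\in\mathcal G_M$. Its forecasts $\psi^g_t$, $t\in J$, come from the recursion in (1) with parameter $\theta^g$ and the observed durations, started at $\psi^g_{s-j}=\mu_jx_{s-j}$.
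- For tvHawkes, a member is a vector $\theta^g\in\Theta\cap M^{-3}\mathbb Z^{2p+1}$. Its forecast $\lambda^g(t)$ is (2) with parameter $\theta^g$.

In both cases $|\mathcal E_M|\le M^{20p}$.

For members $f,g$, let $m_t$ be the average of their forecasts. Let $w_t\in(-1,1)$ be the forecast of $g$ minus that of $f$, divided by $2m_t$. The net vote for $g$ against $f$ is
$$S(g,f)=\sum_{t\in J}w_t\operatorname{sign}(x_t-m_t)\quad\text{(tvACD)},\qquad S(g,f)=\int_Jw_t\,(d\mathcal N_t-m_t\,dt)\quad\text{(tvHawkes)}.$$
Thus each duration votes for the nearer forecast, and $S(g,f)=-S(f,g)$. A member $f$ *survives* if
$$\max_{g\in\mathcal E_M}S(g,f)\le\pi:=2K(z+21p\log M).$$
Let $\mathcal C(J,z)$ be the set of $\theta\in\Theta$ with $\|\theta-\theta^f\|_\infty\le1/M$ for some survivor $f$.

**Proposition 1.** *Suppose $\theta(t)=\theta$ on the fixed interval $J$. With probability at least $1-C|J|e^{-z}$, we have $\theta\in\mathcal C(J,z)$, and every $\theta'\in\mathcal C(J,z)$ satisfies*
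$$\kappa(\theta,\theta')^2|J|+\chi(\theta,\theta')^2W(J)\le C\{z+\log M(J,z)\}.$$

No stationary approximation is involved, so errors do not accumulate over earlier change-points.

## 4 The segmentation algorithm

### 4.1 Ensemble segmentation

An interval $(s,e]\subset(0,T]$ *splits at level $z$* if $\mathcal C((s,b],z)\cap\mathcal C((b,e],z)=\emptyset$ for some integer $b$ with $s<b<e$.

**Algorithm 1.**

- *Step 1.* Set $\hat\eta_0=0$.
- *Step 2.* Given $\hat\eta_{k-1}$, let $\hat\eta_k$ be the smallest $e$ such that some $(s,e]$ with $s\ge\hat\eta_{k-1}$ splits at level $4\log T$.
- *Step 3.* Stop when there is no such $e$, and return $\hat\eta_1,\dots,\hat\eta_{\hat N}$.

### 4.2 Theoretical properties

For $\eta_{i-1}\le s<\eta_i<e\le\eta_{i+1}$, define the energy
$$E_i(s,e)=\kappa_i^2\min\{\eta_i-s,\,e-\eta_i\}+\chi_i^2\min\{W((s,\eta_i]),\,W((\eta_i,e])\}.$$
Let $\ell=\log T$ for tvACD and $\ell=\log(T+\mathcal N_T)$ for tvHawkes.

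**Theorem 1.** *There are constants $C,C_1,C_2$, depending only on $p$ and $K$, such that the following statements hold together with probability at least $1-C/T$.*

*(i) Each interval $(\hat\eta_{k-1},\hat\eta_k)$ contains a change-point. In particular, $\hat N\le N$.*

*(ii) Suppose there are disjoint intervals $(s_i,e_i]$, possibly random, with $s_i<\eta_i<e_i$ and $E_i(s_i,e_i)\ge C_1\ell$ for $i=1,\dots,N$. Then $\hat N=N$ and $\eta_i<\hat\eta_i\le e_i$ for all $i$.*

*(iii) Put $\nu_i=\kappa_i$ for tvACD. For tvHawkes put $\nu_i^2=\kappa_i^2+(1-\rho_i)_+\chi_i^2$, where $\rho_i$ is the larger branching ratio adjacent to $\eta_i$. If $\nu_i^2\delta_i\ge C_2\ell$ for all $i$, then*
$$\hat N=N\qquad\text{and}\qquad 0<\hat\eta_i-\eta_i\le C_2\,\ell/\nu_i^2\quad\text{for all }i.$$

For tvACD, the spacing and error rates stated for EBS therefore hold for all fixed-size changes in the dynamics, whatever the persistence.

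For tvHawkes with all branching ratios at most one, $\ell\le4\log T$ with probability at least $1-C/T$. To see this, let $Y(t)=\sup_{0<u\le t}\mathbb E\lambda(u)$, with $Y(t)=0$ for $t\le0$. It is finite by Gronwall's inequality. Each kernel has mass at most $1-e^{-K}$ on $[0,1]$, so
$$Y(t)\le K+(1-e^{-K})Y(t)+e^{-K}Y(t-1).$$
Hence $Y(T)\le CT$ and $\mathbb E\mathcal N_T\le CT^2$, and Markov's inequality applies. Supercritical regimes are allowed, but long ones make $\ell$ large and can make the spacing condition impossible to meet.

### 4.3 Post-processing

Choose $z\ge1$. Let $\tilde\eta_i$ be the largest integer $e<\hat\eta_i$ such that no interval $(s,e]$ with $s\ge\hat\eta_{i-1}$ splits at level $z+\log\hat N+4\log(e-s)$. We use either of two conditions.

**(B1)** For tvACD, there is $\bar\varepsilon\le K$ with $\mathbb E(\varepsilon_t\mid\mathcal F_{t-1})\le\bar\varepsilon$ and $\sum_j\{\bar\varepsilon\alpha_j(t)+\beta_j(t)\}\le1-1/K$ for all $t$. For tvHawkes, all branching ratios are at most $1-1/K$.

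**(B2)** The model is tvACD and $\alpha_1(t)+\beta_1(t)\ge1/K$ for all $t$.

Condition (B2) allows integrated and explosive regimes.

**Theorem 2.** *Let $N\ge1$. Assume (B1) and put $\bar\nu_i=\kappa_i+\chi_i$, or assume (B2) and put $\bar\nu_i=\kappa_i$. If $\bar\nu_i^2\delta_i\ge C\log T$ for all $i$, then with probability at least $1-C/T-Ce^{-z}$,*
$$\hat N=N\qquad\text{and}\qquad0\le\tilde\eta_i-\eta_i\le C\,\frac{z+\log N+\log(1+1/\bar\nu_i)}{\bar\nu_i^2}\quad\text{for all }i.$$

The setting of Korkas (2022) is a special case. It has independent standard exponential innovations, $\omega$ in a compact subset of $(0,\infty)$, and $\sum_j(\alpha_j+\beta_j)\le1-\epsilon$ for a fixed $\epsilon>0$. At each change-point, the stationary mean of a bounded Lipschitz function $g_0(x_t,\dots,x_{t-p},\psi_{t-1},\dots,\psi_{t-p})$ jumps by at least $f_\star>0$.

**Corollary 1.** *In that setting, take $K$ large enough and suppose $\min_i\delta_i\ge C\log T$. For any $N\ge1$, with probability at least $1-C/T-Ce^{-z}$, we have $\hat N=N$ and $\max_i|\tilde\eta_i-\eta_i|\le C(z+\log N)$. Here $C$ also depends on $g_0$ and $f_\star$.*

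### 4.4 Choice of threshold and parameters

The thresholds are explicit and require only $p$, $K$ and $z$. With probability at least $1-C/T$, the number of arithmetic operations is polynomial in $T$ for tvACD and in $T+\mathcal N_T$ for tvHawkes.

For tvACD in the setting of Theorem 2, with $\bar\nu_i$ bounded below and $z\le\log T$, the proofs only need intervals of length $O(\log T)$ to split. For large $T$ one may therefore skip all intervals longer than $\log^2T$. The bounds on $Z_t$ in Section S2 then give $M=O(\log^2T)$ with probability at least $1-C/T$, and a cost of $T(\log T)^{O(p)}$. The exponent is large, and we make no claim about practical speed.

## 5 Critical spacing near the stationarity boundary

We now let only $\omega$ change, and let $T\to\infty$ in two models with $p=1$.

- *ACD.* The $\varepsilon_t$ are independent standard exponential and $\psi_0=1$. The pair $(\alpha,\beta)$ depends on $T$ and converges in $(0,\infty)^2$. Put $A_t=\alpha\varepsilon_t+\beta$, $\gamma=-\mathbb E\log A_t$ and $\sigma^2=\operatorname{Var}\log A_t$. We assume $\gamma>0$ and $\gamma\to0$. The value $\gamma=0$ is the boundary of strict stationarity (Nelson, 1990).
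- *Hawkes.* Here $\beta=1$ and $\alpha=1-\gamma\in[0,1)$.

For an integer $\delta\ge1$ and $\Delta\in(0,1]$, let $\mathcal P(\delta,\Delta)$ contain all step functions $\omega(t)\in[1,2]$ with segments of length at least $\delta$ and jumps of size at least $\Delta$. An estimator *succeeds* if $\hat N=N$ and $|\hat\eta_i-\eta_i|\le\delta$ for all $i$. Put
$$\delta_{\rm I}=\frac{\log T}{\gamma\Delta^2},\qquad\delta_{\rm E}=\frac{2\sigma^2}{\gamma^2}\log(T\gamma^2)\ \ \text{(ACD)},\qquad\delta_{\rm E}=0\ \ \text{(Hawkes)}.$$

**Theorem 3.** *Fix $a,\xi\in(0,1)$. Suppose $\delta_{\rm I}\le T^{1-a}$ and, for ACD, $\gamma^{-2}\le T^{1-a}$. Run Algorithm 1 with a fixed, sufficiently large $K$. There are constants $c,C$, depending only on $a$, $K$ and the limit of the ACD coefficients, with the following properties.*

*(i) If $\delta\ge(1+\xi)\delta_{\rm E}+C\delta_{\rm I}$, Algorithm 1 succeeds with probability tending to one, uniformly over $\mathcal P(\delta,\Delta)$.*

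*(ii) If $\delta\le c\,\delta_{\rm I}$ and $T$ is large, every estimator fails with probability at least $1/2$ somewhere in $\mathcal P(\delta,\Delta)$.*

*(iii) For ACD, if $\delta\le(1-\xi)\delta_{\rm E}$, every estimator satisfies $\inf_{\mathcal P(\delta,\Delta)}\mathbb P(\hat N=N)\to0$.*

The critical spacing is thus of order $\delta_{\rm E}+\delta_{\rm I}$. For ACD with $\Delta^2/\gamma\to\infty$, it is $(1+o(1))\delta_{\rm E}$ and does not depend on the size of the changes. Algorithm 1 attains it without knowing $\alpha$, $\beta$ or the innovation law, while the lower bounds allow that knowledge.

The term $\delta_{\rm I}$ comes from the average information about $\omega$. The term $\delta_{\rm E}$ comes from rare long excursions, as in the law of Erdős and Rényi (1970), during which the durations are too large to reveal $\omega$. In particular, no extension of the EBS theorem can keep a spacing $C\log T$ for intercept changes uniformly up to the boundary.

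Section S4 shows that the order $\kappa^{-2}\log T$ in Theorem 1 and the order $\log N$ in Corollary 1 cannot be improved either.

## 6 Conclusion

Changes in the dynamics of a duration process can be recovered without stationarity. Changes in its intercept can be recovered when the process spends enough time at moderate levels, and Theorem 3 shows that this limitation is real.

Our results concern a new estimator rather than EBS itself, and we have not studied it numerically. The exact constant is proved only for ACD(1,1) with exponential innovations. We also leave open whether $\log T$ can be replaced by $\log(T/\delta_i)$ for nearly linear spacings, and whether the term $\log(1+1/\bar\nu_i)$ in Theorem 2 can be removed.

## Supplementary material

### S1 Proof of Proposition 1

Let $\theta(t)=\theta$ on $J=(s,e]$. Put $V(g,f)=\sum_{t\in J}w_t^2$ for tvACD and $V(g,f)=\int_Jw_t^2m_t\,dt$ for tvHawkes. We write $V(g,*)$ when the forecast of $f$ is replaced by the true $\psi_t$ or $\lambda(t)$.

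**Lemma 1.** *Let $(\mathcal H_k)$ be a filtration and fix $n$. Each conclusion below holds with probability at least $1-e^{-z}$.*

*(a) If $V_k\ge0$ is adapted, $Y_k\in[0,1]$ is predictable and $\mathbb P(V_k\ge Y_k\mid\mathcal H_{k-1})\ge c_0$, then $\sum_{k=1}^nV_k\ge\frac{c_0}2\sum_{k=1}^nY_k-z$.*

*(b) If $U_k\ge1$ is adapted and $\mathbb E(U_{k+1}\mid\mathcal H_k)\le U_k/4+C_0$, then*
$$\log(1+2C_0)\cdot\#\{0\le k<n:U_k\le4C_0\}\ge n\log2-\log U_0-z.$$

*Proof.* We have, respectively,
$$\mathbb E(e^{-V_k}\mid\mathcal H_{k-1})\le1-c_0(1-e^{-Y_k})\le e^{-c_0Y_k/2},\qquad\mathbb E(U_{k+1}\mid\mathcal H_k)\le\tfrac12U_k(1+2C_0)^{\mathbf 1\{U_k\le4C_0\}}.$$
Apply Markov's inequality to the corresponding supermartingales, using $U_n\ge1$ in (b). ∎

In the next two lemmas, $M\ge\max(|J|,5pK)$ is a fixed power of two. For tvACD, let $\Omega_M$ be the event that $|\log\varepsilon_{s-j}|\le M$ for $0\le j<p$ and $\Psi_{t-1}\le e^M\psi_t$ for all $t\in J$. For tvHawkes, let $\Omega_M=\{\sup_JZ_t\le M\}$.

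**Lemma 2.** *There is an $\mathcal F_s$-measurable member $f\in\mathcal E_M$ with $\|\theta^f-\theta\|_\infty\le1/M$ such that, for every $g\in\mathcal E_M$, $V(g,*)\le2V(g,f)+C$ on $\Omega_M$ and*
$$\mathbb E\Big[\mathbf 1_{\Omega_M}\exp\Big\{\frac1{2K}\Big(S(g,f)+\frac{V(g,f)}{4K}\Big)\Big\}\Big]\le C.\tag{3}$$

*Proof.* Put $u=1/(2K)$.

*tvACD.* Round the entries of $\theta$, and the multipliers $1/\varepsilon_{s-j}$, upwards to $\mathcal G_M$. Use the multiplier one if this is impossible. Each entry $v$ of $\theta$ becomes at most $e^{1/M^3}v+e^{-2M}$, and the additive term is not needed for $\omega$. So $\|\theta^f-\theta\|_\infty\le1/M$.

On $\Omega_M$, the additive terms contribute at most $2pe^{-2M}\Psi_{t-1}\le M^{-3}\psi_t$ to the recursion evaluated at the true lagged values. Induction on $t$ gives
$$0\le\log(\psi_t^f/\psi_t)\le2(t-s+1)/M^3\le\zeta:=3/M^2,\qquad t\in J.$$
Since $w_t=\tanh\{\frac12\log(\psi^g_t/\psi^f_t)\}$, the comparison of $V(g,*)$ with $V(g,f)$ follows.

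Call $t$ regular if $0\le\log(\psi_t^f/\psi_t)\le\zeta$ and $|w_t|\ge8\zeta$. This property is predictable. On $\Omega_M$, the other times contribute at most $C\zeta|J|\le C$ to the exponent in (3).

We have $m_t=\psi^f_t/(1-w_t)$. At a regular time, $w_t>0$ gives $m_t/\psi_t\ge1+w_t$, while $w_t<0$ gives
$$m_t/\psi_t\le e^\zeta(1-|w_t|/2)\le1-|w_t|/4.$$
By (A2), the vote $v_t=w_t\operatorname{sign}(x_t-m_t)$ then has conditional mean at most $-w_t^2/(2K)$. Since $|v_t|\le|w_t|$, Hoeffding's lemma gives
$$\mathbb E(e^{uv_t}\mid\mathcal F_{t-1})\le e^{-w_t^2/(8K^2)}.$$
Iterating over the regular times proves (3).

*tvHawkes.* Take a nearest grid point to $\theta$. Then $|\lambda^f(t)-\lambda(t)|\le CM^{-3}(1+Z_t)$, which is at most $CM^{-2}$ when $Z_t\le M$. The quantity
$$w\sqrt m=\frac{\lambda^g-\lambda^f}{\sqrt{2(\lambda^g+\lambda^f)}}$$
is Lipschitz in $\lambda^f\ge1/K$, uniformly in $\lambda^g$. This gives the comparison of $V(g,*)$ with $V(g,f)$.

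Using $\lambda^f=m(1-w)$ and $e^y-1\le y+y^2$ for $|y|\le1$, we get
$$(e^{uw}-1)\lambda^f-uwm\le-(u-2u^2)w^2m\le-\tfrac u2w^2m.$$
On $\Omega_M$, replacing $\lambda^f$ by $\lambda$ in the first term changes its integral by at most $C$. Since $w$ is predictable, $\exp\{\int_Juw\,d\mathcal N-\int_J(e^{uw}-1)\lambda\,dt\}$ has expectation at most one. This proves (3). ∎

**Lemma 3.** *Fix $g\in\mathcal E_M$ and $z\ge1$, and write $\kappa=\kappa(\theta,\theta^g)$ and $\chi=\chi(\theta,\theta^g)$. With probability at least $1-Ce^{-z}$,*
$$\kappa^2|J|+\chi^2W(J)\le C\{V(g,*)+z+\log(1+\textstyle\sup_JZ_t)\}.$$

*Proof for tvACD.* Take a block $(t,t+3p]\subset J$, condition on $\mathcal F_t$, and number its times $1,\dots,3p$. We claim that the block contributes at least $c(\kappa^2+\chi^2\Psi_t^{-2})$ to $V(g,*)$ with probability at least $c$.

*Step 1: a box of likely paths.* Write $\psi_k=d_k+\sum_{1\le j<k}a_jx_{k-j}$, where $a_j\ge0$ and $d_k\ge0$ is $\mathcal F_t$-measurable. Let $\bar\psi_k$ be the path obtained when all innovations in the block equal one. On the box
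$$\mathcal B=\prod_{k=1}^{3p}[\bar\psi_k,2\bar\psi_k]$$
of values of $(x_1,\dots,x_{3p})$, we have $\bar\psi_k\le\psi_k\le2\bar\psi_k$. Hence $x_k/\psi_k\in[1/2,2]$. By (A2), the law of the block dominates $(2K)^{-3p}$ times the uniform law on $\mathcal B$.

Any affine function $\phi$ satisfies $|\phi|\ge\frac12\max_{\mathcal B}|\phi|$ on a fraction at least $4^{-3p}$ of $\mathcal B$. To see this, shrink $\mathcal B$ by the factor $1/4$ towards a maximising vertex. Hence
$$\mathbb P\{x\in\mathcal B,\ |\phi(x)|\ge\tfrac12\textstyle\max_{\mathcal B}|\phi|\}\ge c.\tag{4}$$
The difference $D_k=\psi^g_k-\psi_k$ is affine in $x$, and $|w_k|\ge|D_k|/(2\psi_k+|D_k|)$.

*Step 2: the dynamics.* Let $k_0$ maximise $\bar\psi_k$ over $1\le k\le p$. The recursion and $\omega\le\bar\psi_{k_0}$ give $\bar\psi_k\le C\bar\psi_{k_0}$ for all $k\le3p$. Choose $j\le2p$ with $|a^g_j-a_j|=\kappa$. The slope of $D_{k_0+j}$ in $x_{k_0}$ is $\pm\kappa$, so $\max_{\mathcal B}|D_{k_0+j}|\ge\kappa\bar\psi_{k_0}/2$. By (4), $|w_{k_0+j}|\ge c\kappa$ with probability at least $c$.

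*Step 3: the intercept.* With $L$ the lag operator, the two recursions give
$$\phi(x):=\mathsf B(L)\mathsf B^g(L)D_{2p+1}=\omega\omega^g(a_0-a_0^g)+(\mathsf A^g\mathsf B-\mathsf A\mathsf B^g)(L)x_{2p+1}.$$
The constant term equals $2\phi(\bar\psi)-\phi(2\bar\psi)$, so $\max_{\mathcal B}|\phi|\ge\chi/(3K^2)$. By (4), with probability at least $c$ the path lies in $\mathcal B$ and $|D_k|\ge c\chi$ for some $1\le k\le2p+1$. On $\mathcal B$ we have $\psi_k\le C\Psi_t$, so $|w_k|\ge c\chi/\Psi_t$. The stronger of Steps 2 and 3 proves the claim.

*Step 4: summation.* Blocks whose starting points agree modulo $3p$ are disjoint. Apply Lemma 1(a) to each of the $3p$ classes and add the results. The starting points $t>e-3p$ account for at most $C$ in $\kappa^2|J|+\chi^2W(J)$. ∎

*Proof for tvHawkes.* We use one elementary fact. Suppose $\phi$ solves a monic homogeneous linear differential equation of order $r\le2p+1$, with constant coefficients bounded by $C$. Then, on any unit interval $I$,
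$$\max_{j<r}\sup_I|\phi^{(j)}|\le C\|\phi\|_{L^2(I)}.\tag{5}$$
This follows by compactness, because the Gram matrix of the fundamental solutions on $[0,1]$ is positive definite and continuous in the coefficients.

Take a block inside $J$, condition on the past, and move its starting point to $0$. Put $h=h_\theta$ and
$$y_0(t)=\omega+\sum_{\tau_k\le0}h(t-\tau_k),\qquad R=\sum_{k\ge1}h^{*k},\qquad d\mathcal M=d\mathcal N-\lambda\,dt.$$
Solving the linear equation for $\lambda$, as in Jaisson and Rosenbaum (2015), gives
$$\lambda(t)=y(t)+\int_{(0,t)}R(t-u)\,d\mathcal M_u,\qquad y=\mathbb E\lambda=y_0+R*y_0.$$

*Step 1: $\mathbb E\lambda(u)^2\le Cy(u)^2$.* From $R=h+h*R$ and $h'\le0$ we get $R(0)\le pK$ and $R'\le pKR$. The function $r\mapsto y(v+r)$ solves the renewal equation with kernel $h$ and a forcing term of at least $y(v)e^{-Kr}$. Therefore
$$y(v+r)\ge y(v)\Big\{e^{-Kr}+\int_0^rR(r-b)e^{-Kb}\,db\Big\}\ge c\,y(v)R(r).$$
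The last inequality uses the first term if $r\le1$, and the integral over $[0,1]$ otherwise. Also $\int_0^uR\le Ky(u)$. Hence
$$\operatorname{Var}\lambda(u)=\int_0^uR(u-v)^2y(v)\,dv\le Cy(u)^2.$$

*Step 2: the forecast error.* Put $H=h_{\theta^g}-h$, $G=H+H*R$ and $D_0(t)=\omega^g-\omega+\sum_{\tau_k\le0}H(t-\tau_k)$. Then
$$D(t):=\lambda^g(t)-\lambda(t)=D_0(t)+G*y_0(t)+\int_{(0,t)}G(t-u)\,d\mathcal M_u,$$
and $\operatorname{Var}D(t)=\int_0^tG(t-u)^2y(u)\,du$.

The Laplace transform of $G$ is $\hat H/(1-\hat h)$. It is strictly proper, with a monic denominator of degree $2p$ whose coefficients are bounded. So (5) applies, and for $t\ge1$,
$$\sup_{[0,t]}G^2\le C\int_0^tG^2\le C\operatorname{Var}D(t).$$
Rosenthal's inequality for compensated point processes bounds the fourth central moment of $D(t)$ by
$$C\,\mathbb E\Big(\int_0^tG(t-u)^2\lambda(u)\,du\Big)^2+C\int_0^tG(t-u)^4y(u)\,du.$$
By Step 1, Minkowski's inequality and the bound on $\sup G^2$, this is at most $C\{\operatorname{Var}D(t)\}^2$. The Paley–Zygmund and Markov inequalities now give
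$$\mathbb P\{D(t)^2\ge\tfrac12\mathbb ED(t)^2,\ \lambda(t)\le Cy(t)\}\ge c,\qquad t\ge1.$$
The integrand of $V(g,*)$ is at least $D^2/(4\lambda+2|D|)$. A variable in $[0,1]$ with mean at least $c$ exceeds $c/2$ with probability at least $c/2$. Apply this to the fraction of the relevant times at which the displayed event occurs. We obtain:

(∗) *If the block has length $n$, and $\mathbb ED(t)^2\ge v\,y(t)$ on a subset of $[1,n]$ of measure at least $cn$, where $v\le C$, then the block contributes at least $cvn$ to $V(g,*)$ with probability at least $c$.*

*Step 3: the dynamics.* Use blocks of length two. On $[0,2]$ we have $cy(0)\le y\le Cy(0)$. Since $H=G-h*G$, we have $\kappa\le C\|G\|_{L^2[0,1]}$. Thus $\operatorname{Var}D(t)\ge c\kappa^2y(t)$ on $[1,2]$. By (∗) and Lemma 1(a), $\kappa^2|J|\le C\{V(g,*)+z\}$ with probability at least $1-e^{-z}$.

*Step 4: the intercept.* We may assume $\gamma=1-\rho>0$. Use blocks of length $3n$, where $n=\lceil K/\gamma\rceil$, and put
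$$U(t)=\sum_{\tau_k\le t}\sum_j\frac{\alpha_j}{\beta_j}e^{-\beta_j(t-\tau_k)}.$$
Then $\mathbb EU/K\le y-\omega\le K\,\mathbb EU$ and $(\mathbb EU)'=\rho\omega-\gamma(y-\omega)$. It follows that
$$\frac{\rho\omega(1-e^{-K\gamma t})}{K\gamma}\le\mathbb EU(t)\le e^{-\gamma t/K}U(0)+\frac{K^2}{\gamma}.\tag{6}$$
So the values of $1+\gamma U$ at the block endpoints satisfy Lemma 1(b) with $C_0=1+K^2$. Call a block low if it starts with $1+\gamma U\le4C_0$. With probability at least $1-e^{-z}$, the number of low blocks is at least
$$c\gamma|J|-C\{z+\log(1+\textstyle\sup_JZ_t)\}.$$

On a low block, (6) gives $y\le Cn$ on $[0,3n]$ and $y\ge cn$ on $[n,3n]$. Also $\|y_0\|_{L^1[0,n]}\le Cn$. Next,
$$\prod_j(\partial+\beta_j)(\partial+\beta^g_j)\,D_0=(\omega^g-\omega)\prod_j\beta_j\beta^g_j,$$
so $D_0$ solves a homogeneous equation of order $2p+1$. By (5), $\chi+\sup_I|D_0|\le C\|D_0\|_{L^2(I)}$ on every unit interval $I$. Hence $|D_0|\ge c\chi$ on a subset of $[1,n]$ of measure at least $cn$.

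Let $c_*$ be a sufficiently small constant. There are two cases.

- If $n\|G\|^2_{L^2[0,n]}\ge c_*\chi^2$, then $\operatorname{Var}D(t)\ge c\chi^2$ on $[2n,3n]$.
- Otherwise, Young's inequality gives $\|G*y_0\|^2_{L^2[0,n]}\le Cc_*n\chi^2$. Then $|\mathbb ED(t)|\ge c\chi$ on a subset of $[1,n]$ of measure at least $cn$.

In both cases (∗) applies with $v=c\chi^2/n$. A low block therefore contributes at least $c\chi^2$ with probability at least $c$. Lemma 1(a) completes the proof. ∎

*Proof of Proposition 1.* For each admissible power of two $M$ and each $g\in\mathcal E_M$, apply Markov's inequality to (3), and apply Lemma 3 with $z+21p\log M$ in place of $z$. The failure probabilities sum to at most $C\sum_MM^{20p}M^{-21p}e^{-z}\le Ce^{-z}$.

For tvHawkes, $\Omega_M$ holds at $M=M(J,z)$ by definition. For tvACD, (A2) gives $|\log\varepsilon_t|\le Kz$ for all $s-p<t\le e$, except with probability $C|J|e^{-z}$. On that event, $\Psi_{t-1}\le e^{2Kz+M/2}\psi_t\le e^M\psi_t$ on $J$, so $\Omega_M$ holds at $M=M(J,z)$.

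Outside the exceptional events, the member $f$ of Lemma 2 satisfies $S(g,f)+V(g,f)/(4K)\le\pi$ for all $g$. Thus $f$ survives and $\theta\in\mathcal C(J,z)$.

If $g$ survives, then $S(g,f)=-S(f,g)\ge-\pi$, so $V(g,f)\le8K\pi$. Lemmas 2 and 3 give the asserted bound for $\theta^g$. Moving the parameter by at most $1/M$ preserves the bound, because $W(J)\le|J|\le M$. ∎

### S2 Proofs of Theorems 1 and 2 and Corollary 1

Suppose the conclusion of Proposition 1 holds at level $z$ on $(s,\eta_i]$ and on $(\eta_i,e]$, with resolutions $M$ and $M'$. If the two confidence sets share a point, the triangle inequality gives $E_i(s,e)\le C(z+\log MM')$. Consequently,
$$E_i(s,e)>C(z+\log MM')\quad\Longrightarrow\quad(s,e]\text{ splits at level }z.\tag{7}$$

*Proof of Theorem 1.* With probability at least $1-C/T$, Proposition 1 holds at level $4\log T$ on every interval of constant parameter.

We also need $\log M\le C\ell$ on all these intervals. For tvHawkes this follows from $Z_t\le\mathcal N_T$. For tvACD, with probability at least $1-C/T$, all $|\log\varepsilon_t|$ are at most $2K\log T$ and the starting values $\psi_t$ are at most $T$. Then $\Psi_t\le CT^{2K}\Psi_{t-1}$. Since
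$$Z_t\le2\log(K\Psi_{t-1})+2|\log\varepsilon_t|,\tag{8}$$
we get $Z_t\le CT\log T$, as required.

On these events no interval of constant parameter splits, since both confidence sets contain the true parameter. This proves (i).

For (ii), each $(s_i,e_i]$ splits by (7) if $C_1$ is large. If $\hat\eta_{i-1}\le s_i$, then $\hat\eta_i$ exists and $\hat\eta_i\le e_i$. Disjointness and induction give $\hat N\ge N$. By (i), $\hat N=N$ and $\eta_i<\hat\eta_i$.

For (iii), apply (ii) to $(\eta_i-r_i,\eta_i+r_i]$ with $r_i=\lceil C_1\ell/\nu_i^2\rceil$. As $\nu_i\le C$, a large $C_2$ gives $r_i\le C_2\ell/(2\nu_i^2)\le\delta_i/2$. ∎

*Proof of Theorem 2.* We first show that, for a fixed interval $J$ inside one segment and any $z'\ge1$, with probability at least $1-C|J|e^{-z'}$,
$$\sup_JZ_t\le e^{z'}\qquad\text{and, under (B1),}\qquad W(J)\ge c|J|-Cz'.\tag{9}$$

For tvHawkes, (B1) gives $\mathbb E\lambda\le K^2$. Hence $\mathbb E\sup_JZ_t\le C|J|$, and also $W(J)\ge|J|/K$.

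For tvACD under (B1), $\mathbb E(\psi_{t+k}\mid\mathcal F_t)\le C\Psi_t$ for $k\le p$. For $k>p$, this expectation is at most $K$ plus $1-1/K$ times the largest of its $p$ predecessors. Therefore
$$\mathbb E(\Psi_{t+k}\mid\mathcal F_t)\le C(1-1/K)^{k/p}\Psi_t+C.$$
So $\mathbb E\Psi_t\le C$, and $\mathbb EZ_t\le C$ by (8). Lemma 1(b), applied to $\Psi_{s+kn}$ with a large constant $n$, gives the bound on $W(J)$.

Under (B2), $\psi_t\ge K^{-1}\min(1,\varepsilon_{t-1})\psi_{t-1}$. Thus $Z_t\le C+C\sum_{j=0}^p|\log\varepsilon_{t-j}|$ for $t>p$, and (8) covers $t\le p$. Again $\mathbb EZ_t\le C$. In all cases Markov's inequality completes the proof of (9).

Take $r_i=\lceil C'\bar\nu_i^{-2}\log T\rceil$ with $C'$ large. The spacing assumption ensures $r_i\le\delta_i/2$. Use (9) with $z'=4\log T$ on both sides of each change-point, and recall that $\ell\le4\log T$ except with probability $C/T$. Theorem 1(ii) shows that, except with probability $C/T$,
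$$\hat N=N\qquad\text{and}\qquad\hat\eta_{i-1}\le\eta_i-r_i<\eta_i<\hat\eta_i\le\eta_i+r_i\quad\text{for all }i.$$
On this event, the level used for intervals of length $n$ is the deterministic number $z_n=z+\log N+4\log n$.

By Proposition 1, the probability that some $(\eta_i-n,\eta_i]\subset(\eta_{i-1},\eta_i]$ splits at level $z_n$ is at most $C\sum_nn^2e^{-z_n}\le Ce^{-z}/N$. If none splits, then $\tilde\eta_i\ge\eta_i$.

For each $r\le r_i$, apply Proposition 1 and (9) at level $z_{2r}$ to $(\eta_i-r,\eta_i]$ and $(\eta_i,\eta_i+r]$. The total failure probability is again at most $Ce^{-z}/N$. Outside it,
$$\log MM'\le Cz_{2r}\qquad\text{and}\qquad E_i(\eta_i-r,\eta_i+r)\ge c\bar\nu_i^2r-Cz_{2r}.$$
By (7), $(\eta_i-r,\eta_i+r]$ splits whenever $\bar\nu_i^2r\ge Cz_{2r}$. This holds for all $r\ge C\bar\nu_i^{-2}\{z+\log N+\log(1+1/\bar\nu_i)\}$, so $\tilde\eta_i-\eta_i$ cannot equal any such $r$. A union bound over $i$ finishes the proof. ∎

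*Proof of Corollary 1.* After rescaling the innovations to median one, (A1), (A2) and (B1) hold for large $K$. Stationary solutions driven by the same innovations satisfy $\mathbb E|\psi_t(\theta)-\psi_t(\theta')|\le C\|\theta-\theta'\|_\infty$, as one sees by subtracting their recursions. Hence the stationary mean of $g_0$ is continuous on the compact parameter set.

If $\kappa=\chi=0$, both solutions obey $\psi_t=1/a_0+\sum_ja_j\varepsilon_{t-j}\psi_{t-j}$, with $\mathbb E\varepsilon_t\sum_ja_j<1$. They therefore coincide. So $\kappa+\chi$ is positive and continuous on the compact set of pairs whose means differ by at least $f_\star$. It is bounded below there, and Theorem 2 applies. ∎

### S3 Proof of Theorem 3

In the ACD case we use mean-one innovations, so that $\psi_{t+1}=\omega(t+1)+A_t\psi_t\ge1$. Set $\omega(T+1)=1$. The limit of $\beta$ lies in $(0,1)$, and the limit of $\sigma^2$ is positive. Uniformly for small $v\ge0$,
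$$\varphi(v):=\log\mathbb EA_t^v=-\gamma v+\tfrac12\sigma^2v^2+O(v^3),\qquad\varphi'(v)=-\gamma+\sigma^2v+O(v^2).$$
Put $u=\gamma/\sigma^2$. Then $\varphi(u)=-(1+o(1))\gamma^2/(2\sigma^2)$, and $\varphi(3u/2)\le0$ for large $T$.

Let $\Pi$ be the largest of the products $A_{t-1}\cdots A_{t-k}$, $0\le k\le t$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\Pi>x)\le x^{-3u/2}$, so $\mathbb E\Pi^u\le3$. Since $\psi_t\le(2T+4)\Pi$,
$$\mathbb E\psi_t^u\le3(2T+4)^u=T^{o(1)},\qquad t\le T+1.\tag{10}$$

*Part (i).* For Hawkes this follows from Theorem 1(iii) and the remark after it.

For ACD we have $\chi_i\ge c\Delta$ and $W(J)\ge c\sum_{t\in J}\psi_t^{-2}$. Choose $W_*=C\Delta^{-2}\log T\ge2$ so that $\chi_i^2W_*\ge C_1\log T$. Fix $J=(s,s+\delta]$. We bound $\mathbb P\{W(J)<3W_*\}$.

The recursion gives
$$\log\psi_{t+1}\le\log\psi_t+\log A_t+\frac C{\psi_t},\qquad\frac1{\psi_{t+1}}\ge\frac1{A_t\psi_t}-\frac C{\psi_t^2}.$$
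Summing over $J$ yields
$$\log\psi_{s+1}+\sum_J\log A_t\ge-C\sum_J\psi_t^{-1},\qquad\sum_J\frac{A_t^{-1}-1}{\psi_t}\le1+C\sum_J\psi_t^{-2}.\tag{11}$$
The variable $A_t^{-1}-1$ is bounded. Its mean is at least $c$ for large $T$, by the strict Jensen inequality at the limiting parameters. Thus, for a small constant $v>0$,
$$\mathbb E\big[e^{-v(A_t^{-1}-1)/\psi_t}\mid\mathcal F_{t-1}\big]\le e^{-cv/\psi_t}.$$
By Markov's inequality and the second part of (11), with probability at least $1-T^{-2}$,
$$\sum_J\psi_t^{-1}\le C\Big(\sum_J\psi_t^{-2}+\log T\Big).$$
On this event, $W(J)<3W_*$ implies $\log\psi_{s+1}+\sum_J\log A_t\ge-CW_*$. The two terms on the left are independent. By (10) and the assumption on $\delta$,
$$\mathbb P\{W(J)<3W_*\}\le T^{-2}+T^{o(1)}e^{CuW_*+\delta\varphi(u)}\le T^{-2}+T^{o(1)}(T\gamma^2)^{-1-\xi}.$$

Apply this to the $2N\le2T/\delta\le T\gamma^2$ intervals of length $\delta$ adjacent to the change-points. As $T\gamma^2\ge T^a$, all of them have $W\ge3W_*$ with probability tending to one.

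Let $e_i$ be the smallest and $s_i$ the largest integer with $W((\eta_i,e_i])\ge W_*$ and $W((s_i,\eta_i])\ge W_*$. These two quantities are less than $W_*+1$. Every segment has $W\ge3W_*\ge2W_*+2$, so the intervals $(s_i,e_i]$ are disjoint. Also $e_i\le\eta_i+\delta$. Theorem 1(ii) now gives success.

*The alternatives.* Decreasing $\delta$ enlarges the class and makes success harder. So we may take $\delta=\lfloor c\delta_{\rm I}\rfloor$ in (ii) and $\delta=\lfloor(1-\xi)\delta_{\rm E}\rfloor$ in (iii). Put $H=\lfloor T/(3\delta)\rfloor$ and $I_j=((3j-2)\delta,(3j-1)\delta]$. For $\iota\in\{0,1\}^H$, the function
$$\omega=1+\Delta\sum_{j=1}^H\iota_j\mathbf 1_{I_j}$$
belongs to $\mathcal P(\delta,\Delta)$ and has $N=2\sum_j\iota_j$ change-points.

For ACD, let $\psi^\circ_t$ be computed from the observed durations with $\omega\equiv1$ and $\psi_0^\circ=1$. Then
$$\psi_t=\psi_t^\circ+\sum_j\iota_jd_{t,j},\qquad d_{t,j}=\Delta\sum_{l\in I_j,\ l\le t}\beta^{t-l},\qquad\sum_jd_{t,j}\le C\Delta.\tag{12}$$

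*Part (ii).* Let $P_0$ be the law with $\iota=0$, and $P_j$ the law in which only $\iota_j$ equals one. The success events under $P_1,\dots,P_H$ are disjoint. By Fano's inequality, their average probability is at most
$$\frac{H^{-1}\sum_j\mathrm{KL}(P_j\|P_0)+\log2}{\log H}.$$
Since $H\ge T^a/4$, it suffices to prove $\sum_j\mathrm{KL}(P_j\|P_0)\le C\Delta^2\gamma T$ and then take $c$ small.

For ACD, the divergence of an exponential law with mean $y+d$ from one with mean $y$ is $d/y-\log(1+d/y)\le d^2/y^2$. With common innovations, raising $\omega$ raises all durations. So $\psi^\circ_t$ under $P_j$ is stochastically larger than $\psi_t$ under $P_0$. By (12),
$$\sum_j\mathrm{KL}(P_j\|P_0)\le C\Delta^2\sum_{t=1}^T\mathbb E_0\psi_t^{-1}.$$
By concavity, $\log(1+1/(A_t\psi_t))\ge\psi_t^{-1}\log(1+1/A_t)$. Summing the recursion for $\log\psi_t$, and using (10) with Jensen's inequality, gives
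$$c\sum_{t=1}^T\mathbb E_0\psi_t^{-1}\le\gamma T+\mathbb E_0\log\psi_{T+1}\le\gamma T+C/\gamma+C\log T\le C\gamma T.$$

For Hawkes, let $\lambda^\circ$ be the intensity computed with $\omega\equiv1$. The point process likelihood gives
$$\mathrm{KL}(P_j\|P_0)=\mathbb E_j\int_{I_j}\Big\{(\lambda^\circ+\Delta)\log\Big(1+\frac\Delta{\lambda^\circ}\Big)-\Delta\Big\}dt\le\Delta^2\int_{I_j}\mathbb E_0\lambda(t)^{-1}dt.$$
The inequality uses $\log(1+x)\le x$ and the fact that, in the cluster construction, extra immigrants only add events. Under $P_0$ we have $d\lambda=-(\lambda-1)\,dt+\alpha\,d\mathcal N$, so
$$\frac d{dt}\mathbb E_0\log\lambda=\mathbb E_0\{-1+\lambda^{-1}+\lambda\log(1+\alpha/\lambda)\}\ge-\gamma+\tfrac12\mathbb E_0\lambda^{-1}.$$
Since $\mathbb E_0\lambda\le1/\gamma$, we obtain $\int_0^T\mathbb E_0\lambda^{-1}dt\le2\gamma T+2\log(1/\gamma)\le C\gamma T$.

*Part (iii).* Give $\iota$ the uniform prior. Fix a small $\epsilon>0$, and put $n_0=\lceil\epsilon\delta\rceil$ and $n=\delta+2n_0$. Let $I_j^+$ be $I_j$ extended by $n_0$ steps to the right. Call $j$ *blind* if $\psi^\circ_t\ge T^2$ throughout $I_j^+$. This is a property of the data alone.

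We first show that there are many blind indices. Let $X_k$ be the sum of the $k$ consecutive terms $\log A_t$ that start at $t_j=(3j-2)\delta+1-n_0$. Then $\psi_{t_j+k}\ge e^{X_k}$. By (12), $j$ is blind on the event
$$F_j=\{X_k\ge3\log T\text{ for all }n_0\le k\le n\}.$$
The events $F_j$ are independent, because $n\le3\delta$.

Tilt the law of these $n$ increments by $\exp\{vX_n-n\varphi(v)\}$, with $v=(1+\epsilon)u$. The tilted increments have mean $\varphi'(v)=(\epsilon+o(1))\gamma$ and bounded variance. By Kolmogorov's inequality, with tilted probability at least $1/2$,
$$\max_{k\le n}|X_k-k\varphi'(v)|\le C\sqrt n.$$
Since $\gamma^2n\asymp\log T$ and $\gamma\to0$, both $\sqrt n$ and $\log T$ are $o(\gamma n)$. So this event implies $F_j$ and $X_n\le2\epsilon\gamma n$. Undoing the tilt gives
$$\mathbb P(F_j)\ge\tfrac12e^{n\varphi(v)-2\epsilon v\gamma n}\ge\tfrac12\exp\Big\{-(1+C\epsilon+o(1))\frac{\delta\gamma^2}{2\sigma^2}\Big\}\ge(T\gamma^2)^{-1+\xi/2}$$
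for small $\epsilon$ and large $T$. As $H\ge cT\gamma^2/\log T$, we have $H\,\mathbb P(F_j)\to\infty$. The number $B$ of blind indices therefore tends to infinity in probability.

Now let $\iota'$ differ from the true $\iota$ only at blind indices. If $t\in I_j^+$ for a blind $j$, the two scales in (12) differ by at most $C$ and are both at least $T^2$. At every other time they differ by at most $C\beta^{n_0}\le T^{-2}$. Uniformly over such $\iota'$, the log-likelihood ratio is therefore bounded in absolute value by
$$CT^{-2}\sum_{t=1}^T(1+\varepsilon_t)=o_P(1).$$

Condition on the data and on the coordinates of $\iota$ that are not blind. With probability tending to one, the $2^B$ remaining configurations have posterior probabilities within a factor two of one another. In that case every value of $N$ has posterior probability at most
$$2\binom{B}{\lfloor B/2\rfloor}2^{-B}\le2B^{-1/2}.$$
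Hence the prior average of $\mathbb P(\hat N=N)$ tends to zero for every estimator, and so does its infimum. ∎

### S4 Two standard lower bounds

These arguments adapt those known for changes in a mean (Verzelen et al., 2023).

*Spacing.* Let $P_0$ have independent standard exponential durations. Let $P_j$ differ from it only by having $\alpha_1=\kappa\le1/2$ on $I_j$. Second moments stay bounded under $P_j$, so
$$\mathrm{KL}(P_j\|P_0)\le\kappa^2\sum_{t\in I_j}\mathbb E_jx_{t-1}^2\le C\kappa^2\delta.$$
The Fano argument above shows that $\delta\ge c\kappa^{-2}\log T$ is necessary whenever $\kappa^{-2}\log T\le T^{1-a}$.

*Location.* Take independent exponential durations whose mean alternates between one and two. Place each of $N$ well separated changes, independently and with equal probabilities, at one of two positions $r=\lfloor\frac12\log N\rfloor$ apart. The $N$ decision problems are independent, and each has divergence at most $r$. By the Bretagnolle–Huber inequality, each has Bayes error at least $e^{-r}/4\ge N^{-1/2}/4$. The prior probability that all location errors are below $r/2$ is therefore at most $(1-N^{-1/2}/4)^N$, which tends to zero as $N\to\infty$.
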